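# A CRITICAL DIMENSION FOR THE INVARIANCE PRINCIPLE OF THE CORRELATION INTEGRAL, WITH APPLICATIONS TO DELAY RECONSTRUCTION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Invariance principles for the sample correlation integral $C_n(r)$ of a chaotic time series assume regularity of the distribution of distances. We ask when the dimension of the data makes such assumptions unnecessary. To each semialgebraic norm on $\mathbf R^d$ we attach an integer $\lambda$. It equals $\lfloor d/2\rfloor-1$ for the Euclidean norm ($d\ge2$), $d-1$ for the maximum norm, and $0$ for a generic polynomial norm of high degree. We prove the invariance principle for every bounded functional of an absolutely regular process whose mixing and approximation rates decay faster than any power and whose lower correlation dimension exceeds $\lambda$. This is sharp: for each $D\in[0,\lambda]$, Lipschitz functionals of i.i.d. processes with correlation dimension $D$ can have arbitrarily slow convergence of $C_n(1)$. As an application we consider a smooth volume-preserving Anosov diffeomorphism of a $p$-manifold that satisfies Takens' condition on periodic points. For $d\ge 2p+1$ and the Euclidean norm, the invariance principle holds for all its smooth delay embeddings in $\mathbf R^d$ if and only if $d=2p+1$.

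## 1. INTRODUCTION

We begin with the question and its background. We then define the number that answers it, compute this number in examples, and outline the results.

**1.1. The correlation integral.** Let $(X_n)$ be a stationary process in $\mathbf R^d$ with marginal distribution $F$, and fix a norm. The correlation integral and its sample version are

$$C(r)=(F\times F)\{\|x-y\|\le r\},\qquad C_n(r)=\binom n2^{-1}\sum_{1\le i<j\le n}1_{\{\|X_i-X_j\|\le r\}}.$$

Grassberger and Procaccia [12] use $C_n$ to estimate the correlation dimension. We work with the lower correlation dimension

$$D(F)=\liminf_{r\to0}\frac{\log C(r)}{\log r},$$

which does not depend on the norm.

**Definition 1.1.** Let $(Z_n)_{n\in\mathbf Z}$ be stationary. Denote by $\beta_l$ the total variation distance between the joint law of $(Z_k)_{k\le0}$ and $(Z_k)_{k\ge l}$ and the product of their laws. Let $X_n=f((Z_{n+k})_{k\in\mathbf Z})$ satisfy

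$$E\|X_0-E(X_0\mid Z_{-l},\dots,Z_l)\|\le a_l .$$

We call $(X_n)$ a *rapidly mixing functional* if it is bounded and $a_l,\beta_l$ decay faster than any power of $l$.

The functional is called *Lipschitz* if changing the $Z_k$ with $|k|>l$ changes $X_0$ by an amount exponentially small in $l$. Orbits of uniformly hyperbolic systems under mixing Gibbs measures are Lipschitz functionals with exponentially decaying $\beta_l$ (Bowen [7]).

Put $h_1(x,r)=F\{y:\|x-y\|\le r\}$, and let $R$ bound the diameter of the support of $F$. We say that *the invariance principle holds* if $W_n=\sqrt n(C_n-C)$ converges weakly in the Skorohod space $D[0,R]$ to a continuous, centered, possibly degenerate Gaussian process $W$ with

$$E\,W(r)W(r')=4\sum_{k\in\mathbf Z}\operatorname{Cov}\big(h_1(X_0,r),h_1(X_k,r')\big).\tag{1.1}$$

Denker and Keller [10] proved asymptotic normality at a fixed radius under a variation condition on the kernel. Borovkova, Burton and Dehling [6, Section 6] obtained the invariance principle when $C$ is Lipschitz and, uniformly in $k\geq1$,

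$$P(s\le\|X_0-X_k\|\le t)\le K|t-s|.\tag{1.2}$$

They point out that (1.2) is hard to check, and they verify it for the doubling map and a torus automorphism. Wendler [19] proved a strong invariance principle for real-valued data without (1.2), but his condition still amounts to Lipschitz continuity of $C$.

In dimension estimation one is prepared to assume something about the decay of $C$ at $r=0$. Its regularity at other radii is usually unknown. *Does the dimension alone guarantee the invariance principle?*

**1.2. Examples.** A norm is called semialgebraic if its unit ball can be described by finitely many polynomial inequalities. All norms in this paper are assumed to be semialgebraic.

**Definition 1.2.** The *Lenz number* $\lambda$ of the norm is the largest $k$ for which there are semialgebraic sets $A,B\subset\mathbf R^d$, both of dimension at least $k$, with $\|a-b\|=1$ for all $a\in A$ and $b\in B$.

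Clearly $0\le\lambda\le d-1$. A semialgebraic set of dimension at least $k$ contains a smoothly embedded $k$-cube. Hence for $k\le\lambda$ there are smooth embeddings $\Lambda_1,\Lambda_2:[0,1]^k\to\mathbf R^d$ with

$$\|\Lambda_1(x)-\Lambda_2(y)\|=1\quad\text{for all }x,y.\tag{1.3}$$

**Example 1.1** (Euclidean norm). For $d\ge2$ we have $\lambda=\lfloor d/2\rfloor-1$. The lower bound is Lenz's construction (see Erdős [11]): take spheres of radius $2^{-1/2}$ about the origin in two orthogonal subspaces of dimension $\lfloor d/2\rfloor$. Conversely, let $A,B$ be as in the definition, with $k\ge1$. Then $(a-a')\cdot(b-b')=0$ for $a,a'\in A$ and $b,b'\in B$, so the affine hulls of $A$ and $B$ are orthogonal. Both sets lie on spheres, so both hulls have dimension at least $k+1$. Thus $2k+2\le d$.

**Example 1.2** (Polyhedral norms). Here $\lambda=d-1$. Take small $(d-1)$-discs $A,B$ parallel to a facet of the unit ball, placed so that $A-B$ lies in that facet. This covers the maximum norm, a common choice in computations.

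**Example 1.3** (Generic polynomial norms). Let $s=2d+1$ and let $m\ge s^2$ be even. The forms $P$ of degree $m$ whose Hessian is positive definite off the origin make up an open set $\mathcal P$, which contains $|x|^m$. Each of them defines a norm $P^{1/m}$. We claim that $\lambda=0$ for all $P$ outside a subset of lower dimension.

Suppose $\lambda\ge1$, and take $A,B$ to be short arcs. Choose distinct $a_1,\dots,a_s\in A$. Then choose $b_1,\dots,b_s\in B$ successively so that the $s^2$ vectors $a_i-b_j$ are distinct. They lie in a small part of the unit sphere, so no two are proportional. Interpolation by products of linear forms shows that the conditions $P(a_i-b_j)=1$ on $P$ are linearly independent. Hence these $P$ form a set of dimension at most $\dim\mathcal P-s^2+2sd<\dim\mathcal P$. For the scarcity of unit distances in typical norms, compare Alon, Bucić and Sauermann [2].

**1.3. Outline.** For rapidly mixing functionals, the answer to our question is that $\lambda$ is the critical dimension. If $D(F)>\lambda$, then $C$ is Hölder continuous (Theorem 1) and the invariance principle holds (Theorem 2). For each dimension in $[0,\lambda]$ there are examples with arbitrarily slow convergence (Theorems 3 and 4). Thus, for the Euclidean norm, every positive dimension suffices in $\mathbf R^3$, while dimension one does not suffice in $\mathbf R^4$.

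Theorem 5 shows that the same threshold governs delay reconstructions. For the Anosov systems treated there, Takens' embedding dimension $2p+1$ is the largest one in which the Euclidean invariance principle is guaranteed.

## 2. BASIC DEFINITIONS AND INEQUALITIES

This section bounds the mass that $F\times F$ gives to thin shells. For the Euclidean norm, related estimates were studied by Oberlin and Oberlin [16]. They improved on the trivial bound for the dimension of the set of pairs at unit distance when $d\in\{2,3\}$ or when the underlying set has dimension above $(d-1)/2$. They also observed that Lenz's construction rules out any improvement up to dimension $\lfloor d/2\rfloor-1$. We need an estimate for general norms, uniform in the radius, and we make no attempt to optimize its exponent.

**Theorem 1.** *Let $F$ have compact support and $D(F)>\lambda$. Then there are $L<\infty$ and $0<\eta\le1$ such that*

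$$|C(t)-C(t')|\le L|t-t'|^\eta\quad\text{for all }t,t'\in\mathbf R.\tag{2.1}$$

We use the following facts from real algebraic geometry [5].

- (S1) Sets and functions defined by first-order formulas from semialgebraic data are semialgebraic.
- (S2) A closed semialgebraic set is a finite union of sets $\{P_1\ge0,\dots,P_l\ge0\}$ with polynomials $P_i$.
- (S3) The members of a semialgebraic family have a bounded number of connected components.
- (S4) A bounded semialgebraic function on $(0,1]$ that tends to $0$ at $0$ is $O(\epsilon^\theta)$ for some $\theta>0$.

After translating and scaling, we may assume that $F$ is supported in $Q=[0,1]^d$. Let $R$ be the diameter of $Q$. For $0\le t\le R$ and $0\le\epsilon\le1$ put

$$S(t,\epsilon)=\{(x,y)\in Q\times Q:\ |\,\|x-y\|-t\,|\le\epsilon\}.$$

Throughout the paper, $K$ denotes a constant that may change from line to line.

**2.1. Rectangles in shells.** The first lemma is a case of the density theorem for semialgebraic relations; see Alon, Pach, Pinchasi, Radoičić and Sharir [3] and Chernikov and Starchenko [9, Section 4]. We include a proof of the form we need.

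**Lemma 2.1.** *There are a semialgebraic family $(A_v)_{v\in V}$ of compact subsets of $Q$ and constants $c>0$, $\kappa\ge1$ with the following property. Put*

$$B(v,t,\epsilon)=\{y\in Q:A_v\times\{y\}\subset S(t,\epsilon)\}.$$

*If $F,G$ are probability measures on $Q$ and $\sigma=(F\times G)(S(t,\epsilon))$, then for some $v$*

$$F(A_v)\,G(B(v,t,\epsilon))\ge c\,\sigma^\kappa .$$

*Proof.* Apply (S2) to the set of all $(x,y,t,\epsilon)$ with $(x,y)\in S(t,\epsilon)$, and let $I$ be the number of pieces. For given $t,\epsilon$, one piece yields a set $S'\subset S(t,\epsilon)$ of measure at least $\sigma/I$.

Let $\Phi:Q\to[0,1]^N$ list the nonconstant monomials in $x$ up to the largest degree that occurs. For fixed $y$, the inequalities defining $S'$ are affine in $\Phi(x)$. Thus $\{x:(x,y)\in S'\}=\Phi^{-1}(\Pi_y)$, where $\Pi_y$ is cut out of $[0,1]^N$ by boundedly many affine inequalities. Define

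$$V=([0,1]^N)^{N+1},\qquad A_v=\Phi^{-1}(\operatorname{conv}v).$$

Let $m=N(N+1)$. Take independent $X,Y_0,\dots,Y_m$, where $X$ has law $F$ and the $Y_j$ have law $G$. By Jensen's inequality, $\Phi(X)$ lies in the polytope $\Pi=\bigcap_j\Pi_{Y_j}$ with probability at least $(\sigma/I)^{m+1}$.

On this event, Carathéodory's theorem places $\Phi(X)$ in the convex hull of $N+1$ vertices of $\Pi$. Each vertex is the unique solution of $N$ of the defining inequalities, taken as equations. These equations involve at most $m$ of the $Y_j$. By symmetry, with probability at least $(\sigma/I)^{m+1}/(m+1)$ they can be chosen so as not to involve $Y_0$.

In that case the tuple $v$ of vertices belongs to a set of bounded cardinality determined by $Y_1,\dots,Y_m$. Moreover $X\in A_v$, and $\operatorname{conv}v\subset\Pi_{Y_0}$ gives $Y_0\in B(v,t,\epsilon)$. Conditioning on $Y_1,\dots,Y_m$, we obtain

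$$\frac{(\sigma/I)^{m+1}}{m+1}\le K\sup_vF(A_v)G(B(v,t,\epsilon)).\qquad\square$$

**2.2. Covering inequalities.** For $J\subset\{1,\dots,d\}$ let $\pi_J$ be the coordinate projection. Let $w(A)$ be the supremum of the side lengths of axis-parallel cubes contained in one of the sets $\pi_J(A)$ with $|J|=\lambda+1$. We set $w(A)=0$ if there is no such cube. The next proof uses Vitushkin's method of counting components of sections; see Yomdin and Comte [20].

**Lemma 2.2.** *For $0<\delta\le1$, each member $A$ of a semialgebraic family of compact subsets of $Q$ can be covered by $K(\delta^{-\lambda}+w(A)\delta^{-d})$ cubes of side $\delta$. The constant $K$ depends only on the family.*

*Proof.* Let $|J|=\lambda+1$ and $w'>w(A)$. Put $E_0=\pi_J(A)$ and

$$E_i=\{z:z+[0,w']e_i\subset E_{i-1}\},\qquad 1\le i\le\lambda+1.$$

Then $E_{\lambda+1}$ is empty. By (S1) and (S3), each line parallel to $e_i$ meets $E_{i-1}$ in boundedly many intervals, so $\operatorname{vol}(E_{i-1}\setminus E_i)\le Kw'$. It follows that $\operatorname{vol}\pi_J(A)\le Kw(A)$. Since $A\subset Q$, this bound extends to all $J$ with $|J|>\lambda$.

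Consider a uniformly distributed translate of the grid $\delta\mathbf Z^d$. In each closed grid cube that meets $A$, choose a face of minimal dimension that meets $A$. The face spans a plane $H$, obtained by fixing the coordinates in some set $J$ at grid values. As $A$ misses the relative boundary of the face, its relative interior contains a component of $A\cap H$.

Each face belongs to at most $2^d$ cubes. By (S3), the number of cubes meeting $A$ is therefore at most a constant times the total number of grid points in the sets $\pi_J(A)$. The expectation of this total is

$$\sum_J\delta^{-|J|}\operatorname{vol}\pi_J(A)\le K(\delta^{-\lambda}+w(A)\delta^{-d}).\qquad\square$$

**Lemma 2.3.** *There is $\theta>0$ such that, for $0<\epsilon\le1$,*

$$w^*(\epsilon):=\sup_{v,t}\ \min\{w(A_v),\,w(B(v,t,\epsilon))\}\le K\epsilon^\theta .$$

*Proof.* The function $w^*$ is semialgebraic by (S1). By (S4) it suffices to show that it tends to $0$.

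Suppose it does not. Passing to Hausdorff limits along a sequence $\epsilon_n\to0$, we find $t$ and compact sets $A,B$ with $A\times B\subset S(t,0)$, each having a projection on $\lambda+1$ coordinates that contains a cube. Lift normalized Lebesgue measure on these cubes to probability measures on $A$ and $B$.

Apply Lemma 2.1 to these measures, with $\sigma=1$. It gives semialgebraic sets $A',B'$ of positive measure with $A'\times B'\subset S(t,0)$. Their projections have positive volume, so both sets have dimension at least $\lambda+1$. In particular $t>0$. Scaling by $1/t$ contradicts the definition of $\lambda$. $\square$

*Proof of Theorem 1.* Choose $s>\lambda$ with $C(r)\le Kr^s$ for all $r>0$. Let $\sigma=(F\times F)(S(t,\epsilon))$ with $\epsilon>0$. Both sets provided by Lemma 2.1 have $F$-measure at least $c\sigma^\kappa$. By Lemma 2.3, one of them, say $A$, satisfies $w(A)\le K\epsilon^\theta$.

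Put $\delta=\epsilon^{\theta/d}$. Lemma 2.2 partitions $A$ into at most $K\delta^{-\lambda}$ Borel sets $A_i$ of diameter at most $R\delta$. By the Cauchy–Schwarz inequality,

$$c^2\sigma^{2\kappa}\le F(A)^2\le K\delta^{-\lambda}\sum_iF(A_i)^2\le K\delta^{-\lambda}C(R\delta)\le K\delta^{s-\lambda}.$$

Thus $\sigma\le K\epsilon^{\theta(s-\lambda)/(2\kappa d)}$ uniformly in $t$, which gives (2.1). $\square$

## 3. LIMIT THEOREMS FOR THE CORRELATION INTEGRAL

We now turn to the sample correlation integral. We first prove a law of large numbers that needs no continuity, and then the invariance principle.

**3.1. Law of large numbers.** For ergodic processes, convergence of $C_n(r)$ at continuity points of $C$ is due to Pesin [17] and to Aaronson et al. [1]. In Section 4 we also need convergence at jumps. The exhaustion argument below is the one underlying the regularity lemma of [9].

**Proposition 3.1.** *For every bounded stationary ergodic process, $\sup_r|C_n(r)-C(r)|\to0$ almost surely.*

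*Proof.* Let $F_n$ be the empirical measure. Let $\nu_n$ and $\nu$ be the laws of $\|x-y\|$ under $F_n\times F_n$ and $F\times F$. Then $C_n(r)=\nu_n[0,r]+O(1/n)$ uniformly in $r$, and $\nu_n\to\nu$ weakly almost surely. Uniform convergence follows if $\liminf\nu_n\{r\}\ge\nu\{r\}$ almost surely for each atom $r$ of $\nu$.

By the ergodic theorem, it is enough to approximate $S=S(r,0)$ from inside, in measure, by finite unions $U$ of Borel rectangles. The complement of such a $U$ in $Q\times Q$ is a finite disjoint union of rectangles. Let $m_i$ be their masses, and let $\sigma_i$ be the conditional probabilities of $S$ in them. Apply Lemma 2.1 to the conditional measures. This enlarges $U$, within $S$, by a mass of at least

$$c\sum_im_i\sigma_i^\kappa\ge c\,\big((F\times F)(S\setminus U)\big)^\kappa .$$

Hence the infimum of $(F\times F)(S\setminus U)$ over all $U$ is zero. $\square$

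**3.2. Invariance principle.** Our main positive result is the following.

**Theorem 2.** *The invariance principle holds for every rapidly mixing functional with $D(F)>\lambda$. The series (1.1) converges absolutely.*

In view of Theorem 1, it suffices to prove the next statement.

**Proposition 3.2.** *The conclusion of Theorem 2 holds for every rapidly mixing functional that satisfies (2.1).*

The proof combines moment estimates in the manner of [6] with the monotonicity argument of Wendler [19]. We use the Hoeffding decomposition $W_n(t)=2V_n(t)+\sqrt nR_n(t)$, where

$$V_n(t)=\frac1{\sqrt n}\sum_{i=1}^n(h_1(X_i,t)-C(t)),\qquad R_n(t)=\binom n2^{-1}\sum_{i<j}J_t(X_i,X_j),$$

$$J_t(x,y)=1_{\{\|x-y\|\le t\}}-h_1(x,t)-h_1(y,t)+C(t).$$

Note that $|J_t|\le2$ and $\int J_t(x,y)\,dF(x)=0$ for every $y$.

Given $l$, write $Y_i=E(X_i\mid Z_{i-l},\dots,Z_{i+l})$, and let $(X',Y')$ be a copy of $(X_0,Y_0)$ independent of the whole process. We may assume $0<a_l\le1$. Put $\epsilon_l=\beta_l+a_l^{\eta/2}$; this sequence decays faster than any power.

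**Lemma 3.3.** *Uniformly in $t$, and in $i,j$ with $|i-j|>3l$,*

$$E|h_1(X_i,t)-h_1(Y_i,t)|\le K\epsilon_l,\tag{3.1}$$

$$E|J_t(X_i,X_j)-J_t(Y_i,Y_j)|+E|J_t(X',Y_j)-J_t(Y',Y_j)|\le K\epsilon_l.\tag{3.2}$$

*Proof.* Let $\delta=\sqrt{a_l}$, so that $P(\|X_i-Y_i\|>\delta)\le\delta$. Off this event, both terms in (3.1) lie between $h_1(X_i,t-\delta)$ and $h_1(X_i,t+\delta)$. Thus (3.1) follows from (2.1). Likewise

$$P(|\,\|Y'-Y_j\|-t\,|\le2\delta)\le C(t+4\delta)-C(t-4\delta)+2\delta\le K\epsilon_l .$$

The laws of $(Y_i,Y_j)$ and $(Y',Y_j)$ are within $\beta_l$ in total variation, so the same bound holds for $\|Y_i-Y_j\|$. Outside the exceptional events just estimated, the indicators in (3.2) agree. The other terms are covered by (3.1). $\square$

**Lemma 3.4.** *We have $\sup_tE R_n(t)^2\le Kn^{-9/5}$.*

*Proof.* Take $l=\lceil n^{1/10}\rceil$. The pairs with $|i-j|\le3l$ contribute at most $Kl/n$ to $|R_n(t)|$. Squaring the remaining sum produces terms $EJ_t(X_i,X_j)J_t(X_{i'},X_{j'})$.

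Suppose that one index, say $i$, is at distance more than $3l$ from the other three. By (3.2), replacing all four $X$'s by $Y$'s costs at most $K\epsilon_l$. Consider the three vectors $(Z_k)_{k\le i-2l}$, $(Z_k)_{|k-i|\le l}$ and $(Z_k)_{k\ge i+2l}$. Their joint law is within $2\beta_l$ of the product law, and the law of the outer two is within $\beta_l$ of their product law. Hence we may replace $Y_i$ by $Y'$ at a cost of $K\beta_l$. By (3.2) we may then replace $Y'$ by $X'$. The resulting expectation is zero.

There are $O(n^2l^2)$ quadruples with no such isolated index. Altogether,

$$ER_n(t)^2\le K(l^2/n^2+\epsilon_l).\qquad\square$$

**Lemma 3.5.** *With $\Delta=|C(t)-C(t')|$,*

$$E|V_n(t)-V_n(t')|^4\le K(\Delta^{4/3}+\Delta^{2/3}/n).$$

*Proof.* Let $t'\le t$ and $\xi_i=h_1(X_i,t)-h_1(X_i,t')-\Delta$. Then $E\xi_i=0$, $|\xi_i|\le1$ and $E|\xi_i|\le2\Delta$.

Consider two products of the $\xi_i$, with at most four factors in all, whose indices are separated by a gap $g$. Their covariance is at most $4\Delta$ in absolute value. By (3.1) and absolute regularity, it is also at most $K\epsilon_{\lfloor g/3\rfloor}$. It is therefore at most $\Delta^{2/3}\gamma_g$, where $\gamma_g=K\epsilon_{\lfloor g/3\rfloor}^{1/3}$.

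Split each ordered quadruple of indices at its largest gap. This gives

$$E\Big(\sum_{i=1}^n\xi_i\Big)^4\le Kn\Delta^{2/3}\sum_g(g+1)^2\gamma_g+K\Big(n\Delta^{2/3}\sum_g\gamma_g\Big)^2,$$

and both series converge. $\square$

*Proof of Proposition 3.2.* The covariance bound just used shows that (1.1) converges absolutely. By (3.1), each linear combination of finitely many $h_1(X_i,t)$ is a bounded real functional with approximation constants $K\epsilon_l$. A bounded real functional satisfies the central limit theorem, with the sum of the covariances as variance, whenever $\sum l^2(a_l+\beta_l)<\infty$ ([6, Theorem 4]; see also [14]). Thus the finite-dimensional distributions of $2V_n$ converge to those of $W$.

Let $N=\lceil n^{3/5}\rceil$, and choose $0=t_0<\dots<t_N=R$ with $C(t_j)=j/N$. Let $\tilde V_n$ be the polygonal function on $[0,1]$ with $\tilde V_n(j/N)=V_n(t_j)$. For $\Delta\ge1/N$, the first term in Lemma 3.5 dominates the second. By interpolation,

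$$E|\tilde V_n(u)-\tilde V_n(u')|^4\le K|u-u'|^{4/3}\quad\text{for all }u,u'.$$

Since $\tilde V_n(0)=0$ almost surely, the sequence $\tilde V_n$ is tight in $C[0,1]$ by Kolmogorov's criterion [4, Theorem 12.3]. Lemma 3.5 also gives $\tilde V_n(C(t))-V_n(t)\to0$ in $L_4$ for each $t$. Hence $2\tilde V_n\circ C$ converges weakly to a continuous version of $W$.

By Lemma 3.4,

$$E\max_j nR_n(t_j)^2\le KNn^{-4/5}\to0.$$

For $t_j\le t\le t_{j+1}$, monotonicity of $C_n$ and $C$ yields

$$W_n(t_j)-\sqrt n/N\le W_n(t)\le W_n(t_{j+1})+\sqrt n/N .$$

Together with the tightness of $\tilde V_n$, these bounds show that $\sup_t|W_n(t)-2\tilde V_n(C(t))|\to0$ in probability. $\square$

## 4. SLOW CONVERGENCE

In this section we show that Theorem 2 is sharp. Nearly invariant sets were used by Krengel [15] to slow down the ergodic theorem, and by Burton and Denker [8] in their study of the central limit theorem. Here we use them to perturb a read-out function smoothly. The resulting process remains rapidly mixing in our examples, yet its correlation integral converges slowly.

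**4.1. Instability of jumps.** Let $M$ be a compact smooth manifold or a cube. Let $T:M\to M$ be a Borel map with a non-atomic ergodic invariant probability $\mu$. For a bounded Borel function $f:M\to\mathbf R^k$ and $q\ge1$, put $d=kq$ and

$$\operatorname{Rec}_f(\omega)=(f(\omega),f(T\omega),\dots,f(T^{q-1}\omega)).$$

We write $C^f$ and $C_n^f$ for the correlation integrals of $X_n=\operatorname{Rec}_f(T^n\omega)$.

**Theorem 3.** *Suppose that $C^f$ has a jump at $r>0$, and let $\rho_n\to0$ be positive. Then there are a smooth $g:M\to\mathbf R^k$ and integers $n_i\to\infty$ such that*

$$\frac{C^{f+g}_{n_i}(r)-C^{f+g}(r)}{\rho_{n_i}}\longrightarrow\infty\quad\text{almost surely}.\tag{4.1}$$

*The function $g$ can be chosen arbitrarily small in $C^\infty$, and equal to zero outside a set of arbitrarily small measure.*

The proof iterates a perturbation that lowers $C^f(r)$ but is rarely seen by an orbit of given length.

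**Lemma 4.1.** *Suppose that the jump of $C^f$ at $r>0$ is at least $m>0$. Let $c=m/(5d^2)$, $0<b\le m/(100d^2)$ and $n\ge q$. Then every $C^\infty$-neighborhood of $0$ contains a function $g$ with*

*(i) $\mu\{\omega:g(T^i\omega)\ne0\text{ for some }0\le i<n\}\le2b$;*

*(ii) $C^{f+g}(r)\le C^f(r)-cb$.*

*Proof.* If $\|z\|=r$, a supporting functional at $z$ provides a signed coordinate vector $e$ with $\|z+te\|>r$ for all $t>0$. Hence one such $e$ works for

$$z=\operatorname{Rec}_f(\omega)-\operatorname{Rec}_f(\omega')$$

on a Borel set $\Gamma$ of pairs with $\|z\|=r$ and $(\mu\times\mu)(\Gamma)\ge m/(2d)$. Let $e$ correspond to the delay $j\in\{0,\dots,q-1\}$ and the signed coordinate vector $e'\in\mathbf R^k$. Put $\varphi(\omega)=\mu\{\omega':(\omega,\omega')\in\Gamma\}$.

Take a set $E$ of small measure $\gamma>0$, and let $\tau(\omega)=\min\{i\ge0:T^i\omega\in E\}$. This is finite almost everywhere, and $\mu(\tau=i)\le\gamma$ for each $i$. So for some $\ell$ the set $G=\{\tau<\ell\}$ has measure between $b$ and $b+\gamma$. Since $\tau\circ T^i=\tau-i$ on $\{\tau\ge i\}$, we have $\mu(G\,\triangle\,T^{-i}G)\le2i\gamma$. Consequently, for every $I\ge1$,

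$$\int_G\varphi\,d\mu\ge\frac{bm}{2d}-2I\gamma-\Big\|\frac1I\sum_{i<I}\varphi\circ T^i-\int\varphi\,d\mu\Big\|_1 .$$

Choose $I$ large, by the ergodic theorem, and then $\gamma$ small. The integral of $\varphi$ over $\{q\le\tau<\ell\}$ is then at least $bm/(3d)$. Thus, for some residue $u$,

$$G'=\{q\le\tau<\ell,\ \tau\equiv u\bmod q\}\quad\text{satisfies}\quad\int_{G'}\varphi\,d\mu\ge\frac{bm}{3d^2}.$$

Let $O_0=\{\tau<\ell,\ \tau\equiv u-j\bmod q\}$. For $\omega\in G'$ and $0\le i<q$, we have $T^i\omega\in O_0$ exactly when $i=j$. Choose an open set $O\supset O_0$ with $\mu(O\setminus O_0)\le\gamma$, and a smooth $\psi\ge0$ with $\{\psi>0\}=O$. Put $g=t\psi e'$, where $t>0$.

The measure in (i) is at most

$$\mu(\tau<\ell+n)+n\gamma\le b+(2n+1)\gamma,$$

which is at most $2b$ for small $\gamma$.

For (ii), take the pairs in $\Gamma$ with $\omega\in G'$. Discard those for which $T^i\omega\in O\setminus O_0$ or $T^i\omega'\in O$ for some $0\le i<q$. For small $\gamma$, the remaining pairs have measure at least

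$$\frac{bm}{3d^2}-q\gamma-4b^2\ge\frac{bm}{4d^2}.$$

For each of them, the perturbation changes $z$ into $z+t\psi(T^j\omega)e$, whose norm exceeds $r$. On the other hand, the measure of the pairs whose distance moves from $(r,\infty)$ into $[0,r]$ tends to $0$ with $t$. This proves (ii) for all small $t$. $\square$

*Proof of Theorem 3.* Let $2m$ be the size of the jump, and let $c$ be as in the lemma. Choose $0<b_1\le m/(100d^2)$ and put $b_{i+1}=cb_i/16$. Then

$$4\sum_ib_i\le m,\qquad 4\sum_{j>i}b_j\le cb_i/2 .$$

Start with $f_0=f$. Given $f_{i-1}$, use Proposition 3.1 to choose $n_i>n_{i-1}$ with $\sqrt{\rho_{n_i}}\le cb_i/4$ and

$$P\big(|C^{f_{i-1}}_{n_i}(r)-C^{f_{i-1}}(r)|>cb_i/4\big)\le2^{-i}.$$

Apply Lemma 4.1 to $f_{i-1}$, with $b=b_i$ and $n=n_i+q$, to obtain $g_i$. Set $f_i=f_{i-1}+g_i$. By (i), this step changes the probability of any event concerning the distance of two independent points by at most $4b_i$. So the jump at $r$ always remains at least $m$, and the induction continues.

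Choose the $g_i$ so small that $g=\sum g_i$ converges in $C^\infty$ and lies in the prescribed neighborhood of $0$. It vanishes outside a set of measure $2\sum b_i$, which is small if $b_1$ is small. By (ii),

$$C^{f+g}(r)\le C^{f_i}(r)+cb_i/2\le C^{f_{i-1}}(r)-cb_i/2 .$$

By (i) and the Borel–Cantelli lemma, almost surely the first $n_i$ observations for $f+g$ and for $f_{i-1}$ coincide for all large $i$. A second application of the Borel–Cantelli lemma gives, almost surely for all large $i$,

$$C^{f+g}_{n_i}(r)-C^{f+g}(r)\ge cb_i/4\ge\sqrt{\rho_{n_i}}.\qquad\square$$

**4.2. Sharpness of the critical dimension.**

**Theorem 4.** *Let $0\le D\le\lambda$ and let $\rho_n\to0$ be positive. There is a bounded Lipschitz functional of a finite-valued i.i.d. process such that $C(r)\asymp r^D$ as $r\to0$ and, along a sequence $n_i\to\infty$,*

$$(C_{n_i}(1)-C(1))/\rho_{n_i}\to\infty\quad\text{almost surely}.$$

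*Proof.* Suppose first that $D>0$, and put $\theta=2^{-\lambda/D}\le1/2$. Let the $Z_n$ be i.i.d. uniform on $\{0,1\}^\lambda$, and let $\mu$ be the law of

$$\omega=(1-\theta)\sum_{k\ge0}\theta^kZ_k\in M=[0,1]^\lambda .$$

Balls of radius $r\le1$ centered on the support of $\mu$ have measure comparable to $r^D$. Almost every $\omega$ has a unique expansion, so the shift defines an ergodic map $T$.

With $\Lambda_1,\Lambda_2$ as in (1.3), put $f(\omega)=\Lambda_1(\omega)$ if the first coordinate of $Z_0$ is $0$, and $f(\omega)=\Lambda_2(\omega)$ otherwise. Then $C^f$ has a jump at $1$. Apply Theorem 3 with $q=1$. If $g$ is small in $C^1$, the maps $\Lambda_1+g$ and $\Lambda_2+g$ are bi-Lipschitz and their images are separated. Hence $(f+g)(T^n\omega)$ is a Lipschitz functional with $C(r)\asymp r^D$.

For $D=0$, use the doubling map on $[0,1]$ and two constant maps $\Lambda_1,\Lambda_2$ at distance one. Since $g$ vanishes on a set of positive measure, $F$ has an atom, and $C(r)\asymp1$. $\square$

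## 5. APPLICATIONS TO DIMENSION ESTIMATION

Under the hypotheses of Theorem 2, the delta method shows that the Grassberger–Procaccia slope at finitely many fixed radii is asymptotically normal about the corresponding slope of $\log C$. We now examine when these hypotheses hold for dynamical systems, and whether the failure found in Section 4 can occur for delay vectors of a scalar time series.

**Example 5.1.** Let $\mu$ be the Gibbs measure of a Hölder potential on an infinite, topologically mixing basic set of an Axiom A diffeomorphism. Suppose the state is observed through a bi-Lipschitz map into $\mathbf R^d$. Markov coding makes the observations a rapidly mixing functional [7].

Points in a ball of radius $r$ stay close for a number of iterations proportional to $\log(1/r)$. The Gibbs property therefore bounds the measure of the ball by a positive power of $r$, so $D(F)>0$. By Theorem 2, the invariance principle holds for the Euclidean norm if $d\le3$, and for the generic norms of Example 1.3 in every dimension.

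**5.1. Delay reconstructions.** Let $T$ be a smooth diffeomorphism of a compact $p$-manifold $M$, $p\geq 1$. We now take scalar read-out functions, so that $q=d$. We say that $T$ satisfies *Takens' condition* if it has finitely many periodic points of period $k\le2p+1$, and at each of them the eigenvalues of $DT^k$ are distinct and different from $1$. Under this condition, and for $d\ge2p+1$, the smooth functions $f$ for which $\operatorname{Rec}_f$ is an embedding are $C^1$-dense (Takens [18]; see Huke [13] for this formulation).

**Theorem 5.** *Let $T$ be a smooth Anosov diffeomorphism of a compact connected $p$-manifold that preserves a smooth volume $\mu$ and satisfies Takens' condition. Let $d\ge2p+1$.*

*(i) If $\lambda<p$, the invariance principle holds for every smooth $f$ for which $\operatorname{Rec}_f$ is an embedding.*

*(ii) If $\lambda\ge p$, then for every positive sequence $\rho_n\to0$ there is a smooth $f$ for which $\operatorname{Rec}_f$ is an embedding and $(C^f_{n_i}(1)-C^f(1))/\rho_{n_i}\to\infty$ almost surely along some sequence $n_i\to\infty$.*

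*For the Euclidean norm, case (i) occurs exactly when $d=2p+1$. For the maximum norm, case (ii) always occurs.*

The main step is to place the configuration (1.3) inside a delay embedding.

**Lemma 5.1.** *Let $T$ satisfy Takens' condition, and let $\mu$ be a non-atomic ergodic invariant probability. If $d\ge2p+1$ and $\lambda\ge p$, there is a smooth $f$ such that $\operatorname{Rec}_f$ is an embedding and $C^f$ has a jump at $1$.*

*Proof.* Choose $u_1,u_2$ in the support of $\mu$, and small coordinate neighborhoods $U_1,U_2$ of these points, such that the sets $T^jU_\nu$ with $|j|\le3d$ and $\nu=1,2$ are disjoint. By (1.3), there are embeddings $\Lambda_\nu:U_\nu\to\mathbf R^d$ with $\|\Lambda_1(x)-\Lambda_2(y)\|=1$ for all $x,y$.

Number the coordinates of $\mathbf R^d$ from $0$ to $d-1$. For $-d<j<2d-1$, let $\Lambda_{\nu,j}$ be coordinate $j\bmod d$ of $\Lambda_\nu$, plus a constant $c_{\nu,j}$. We require $c_{1,j}=c_{2,j}$ for $0\le j<d$, and otherwise leave the constants free. For $|i|<d$ put

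$$\Lambda_\nu^{(i)}=(\Lambda_{\nu,i},\dots,\Lambda_{\nu,i+d-1}).$$

These maps are embeddings, and $\Lambda_1^{(0)},\Lambda_2^{(0)}$ are still at constant distance one. For generic constants, the vectors $\Lambda_\nu^{(i)}(u_\nu)$ have three properties:

(a) none of their coordinates vanishes;

(b) no two of them are proportional;

(c) $\Lambda_\nu^{(i)}(u_\nu)$ is not in the range of $D\Lambda_\nu^{(i)}(u_\nu)$.

Properties (a) and (c) hold because each vector can be translated freely and $p<d$. For (b), the two vectors with $i=0$ differ by a fixed nonzero vector and can be translated together. In any other pair, one vector contains a constant that does not occur in the other.

After shrinking the $U_\nu$, properties (b) and (c) ensure that the radial projections of the maps $\Lambda_\nu^{(i)}$ to the unit sphere are injective and have disjoint images.

Let $\chi\ge0$ be smooth, compactly supported in $U_1\cup U_2$, and equal to $1$ near $u_1$ and $u_2$. Define

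$$f_0(T^jx)=\chi(x)\Lambda_{\nu,j}(x)\qquad(x\in U_\nu,\ -d<j<2d-1),$$

and $f_0=0$ elsewhere. For $x\in U_\nu$ and $|i|<d$ we have $\operatorname{Rec}_{f_0}(T^ix)=\chi(x)\Lambda_\nu^{(i)}(x)$. At every other point of $M$, the first or the last coordinate of $\operatorname{Rec}_{f_0}$ vanishes. Let

$$P=\{T^iu_\nu:|i|<d,\ \nu=1,2\}.$$

It follows that $\operatorname{Rec}_{f_0}$ is an immersion at each $z\in P$, and that $z$ is the only preimage of $\operatorname{Rec}_{f_0}(z)$.

By compactness there are an open set $N\supset P$ and a $C^1$-neighborhood $\mathcal U$ of $f_0$ with the following property. For $f\in\mathcal U$, the map $\operatorname{Rec}_f$ is an immersion on $N$, and $\operatorname{Rec}_f(x)\ne\operatorname{Rec}_f(y)$ whenever $x\in N$ and $y\ne x$.

Let $P_0=\{T^ju_\nu:0\le j<d,\ \nu=1,2\}$. Choose a compact neighborhood $N_0$ of $P_0$ with $T^{-j}N_0\subset N$ for $0\le j<d$. Take a smooth $\zeta$ that equals $0$ near $P_0$ and $1$ off $N_0$. By Takens' theorem, there is a smooth $f_1$ such that $\operatorname{Rec}_{f_1}$ is an embedding and

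$$f=f_0+\zeta(f_1-f_0)\in\mathcal U .$$

On a neighborhood of $M\setminus N$ we have $\operatorname{Rec}_f=\operatorname{Rec}_{f_1}$. Hence $\operatorname{Rec}_f$ is an injective immersion on all of $M$. Near $u_\nu$ it equals $\Lambda_\nu^{(0)}$. Since $u_1$ and $u_2$ lie in the support of $\mu$, the function $C^f$ has a jump at $1$. $\square$

*Proof of Theorem 5.* The volume is a mixing Gibbs measure, so the delay vectors form a rapidly mixing functional [7]. If $\operatorname{Rec}_f$ is an embedding, then $C(r)\asymp r^p$, and (i) follows from Theorem 2.

For (ii), apply Theorem 3 to the function of Lemma 5.1. A $C^1$-small perturbation of an embedding is again an embedding. The last assertions follow from Examples 1.1 and 1.2. $\square$

**Example 5.2.** The automorphism of the 2-torus with matrix $\begin{pmatrix}1&1\\1&0\end{pmatrix}$, considered in [6], satisfies the hypotheses of Theorem 5. With the Euclidean norm, every smooth delay embedding in $\mathbf R^5$ obeys the invariance principle, while some smooth delay embeddings in $\mathbf R^6$ violate the central limit theorem. With the maximum norm, violations already occur in $\mathbf R^5$.

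**5.2. Rescaling the coordinates.** The critical dimension concerns all processes at once, for a fixed norm. If the process is fixed instead, a random rescaling of the coordinates avoids the obstruction.

**Proposition 5.2.** *For a rapidly mixing functional with $D(F)>0$, the invariance principle holds in the norm $\|x\|_w=(\sum w_ix_i^2)^{1/2}$ for Lebesgue-almost every $w\in[1,2]^d$.*

*Proof.* For some $s>0$, every ball of radius $\delta$ has $F$-measure at most $C(2\delta)^{1/2}\le K\delta^{s}$. Let $\xi,\xi'$ be independent, each distributed as the difference of two independent points with law $F$. The event

$$\max_i\big||\xi_i|-|\xi_i'|\big|\le\epsilon^{1/4}$$

has probability at most $K\epsilon^{s/4}$. Off this event, $|\xi_i^2-\xi_i'^2|>\epsilon^{1/2}$ for some $i$. The set of $w$ with $|\|\xi\|_w^2-\|\xi'\|_w^2|\le\epsilon$ then has measure at most $2\epsilon^{1/2}$.

Put $\gamma=\min(s/4,1/2)$. Integrate over $w$, and sum over dyadic $\epsilon$ with weights $\epsilon^{-\gamma/2}$. For almost every $w$ we obtain

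$$P\big(|\|\xi\|_w^2-\|\xi'\|_w^2|\le\epsilon\big)\le K_w\epsilon^{\gamma/2}\quad\text{for all }0<\epsilon\le1.$$

The probability that $\|\xi\|_w^2$ lies in a given interval of length $\epsilon$ is at most the square root of the left side. Since $\xi$ is bounded, (2.1) follows, and Proposition 3.2 applies. $\square$
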